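# The exact trade-off between efficiency and robustness in Bregman contrastive estimation: Optimal loss, optimal noise and maximum bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman contrastive estimation (BCE) fits an unnormalized model by classifying data against artificial noise. Its variance and its sensitivity to outliers depend on two choices: the convex function defining the loss, and the noise distribution. The known robust noise distributions optimize a first-order approximation of the variance under a proxy for robustness. This paper solves the exact problem, jointly in both choices. For every finite noise budget and every strictly feasible bound on the gross-error sensitivity, we identify the infimum of the asymptotic variance as the value of a finite-dimensional concave program. Explicit smooth losses approach this value, and the noise distributions of every minimizing sequence converge to one explicit density. The lower bound extends beyond BCE to locally regular contrastive procedures with adaptive noise. Our estimators also have maximum bias linear in the contamination ratio $\varepsilon$, whereas a bounded influence function alone permits bias of order $\sqrt\varepsilon$. In Gaussian mean estimation, joint optimization improves on each previously proposed BCE loss, even with its best noise, by a factor that diverges as the sensitivity bound approaches its minimum.

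## 1 INTRODUCTION

Many statistical models are specified only up to an intractable partition function. Noise contrastive estimation (NCE) [Gutmann and Hyvärinen, 2012] treats this function as one more parameter and fits the model by logistic regression between data and simulated noise. Other classification losses give further consistent estimators [Pihlaja et al., 2010, Gutmann and Hirayama, 2011], and Nagai and Yano [2026] recently connected NCE to Stein operators.

For clean data and fixed noise, the logistic loss has the smallest asymptotic variance [Uehara et al., 2018]. The noise has been optimized in limiting regimes by Chehab et al. [2022, 2023]. Outliers change both questions. Sasaki and Takenouchi [2024] proposed a robust loss, and Fujii et al. [2026] placed it in a general family called Bregman contrastive estimation (BCE). The latter authors pointed to a trade-off between efficiency and robustness, and their Theorems 3–5 give optimal noise distributions with and without robustness constraints.

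Those theorems do not determine the trade-off. They minimize an expansion of the variance that is valid for noise uniformly close to the data distribution, a condition that the minimizers need not meet. The loss disappears from this expansion and so cannot be optimized. Their constraints are also proxies for the size of the influence function.

This paper minimizes the exact asymptotic variance over the loss and the noise together, subject to a bound on the influence function itself. Our main result, Theorem 2, gives the optimal value at every finite noise budget, the unique limiting noise distribution, and BCE estimators that approach the optimum. Theorem 3 shows that adaptive noise and estimators outside BCE cannot improve on it, under a local regularity condition. Our estimators control the maximum bias as well, and Theorem 1 shows why this needs separate attention.

For normalized models, minimizing variance under an influence bound is the classical problem of Hampel [1974] and Krasker [1980]. We borrow its Lagrangian treatment [Rieder, 1994]. Roy et al. [2026] study a related frontier with a breakdown constraint. Our problem has two additional features: the integrals must be estimated from a limited noise sample, and BCE can weight a point only through its posterior class probability. We also use the importance sampling principle of Kahn and Marshall [1953], which Pihlaja et al. [2010] applied to unnormalized models, and the idea of Kong et al. [2003] of regarding the reference measure as unknown.

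Section 2 reviews BCE, and Section 3 analyzes its variance and maximum bias. Section 4 solves the optimization problem, Section 5 treats the Gaussian mean, and Section 6 concludes. The proofs are in the appendices.

## 2 BACKGROUND

Let $(\Omega,\mu)$ be a $\sigma$-finite measure space, and consider the unnormalized model
$$p_\alpha(x)=e^{-c}q(x;\theta),\qquad \alpha=(\theta,c)\in\mathbb R^d\times\mathbb R .$$
The data $X_1,\dots,X_n$ are i.i.d. with law $P_{\rm d}$ and density $p_{\rm d}$. The noise samples $Y_1,\dots,Y_{n_{\rm y}}$ are drawn independently from a density $p_{\rm n}>0$, and $n_{\rm y}/n\to\nu'$. We write $\mathbb E$ and $\mathbb E_{\rm n}$ for expectations under $p_{\rm d}$ and $p_{\rm n}$. Put
$$g_\theta=\nabla_\alpha\log p_\alpha,\qquad g=g_{\theta_\star}=(s^\top,-1)^\top,\qquad \Pi=(I_d\;\;0),$$
where $\alpha_\star=(\theta_\star,c_\star)$ is the true parameter. The letter $C$ denotes a finite constant whose value may change. The following assumptions are in force throughout.

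(A1) The parameter $\alpha$ ranges over a compact set with $\alpha_\star$ in its interior. The function $q(x;\theta)$ is positive and continuous in $\theta$, and $p_\alpha=p_{\rm d}$ a.e. if and only if $\alpha=\alpha_\star$.

(A2) On a ball $U$ around $\theta_\star$, $\log q(x;\cdot)$ is $\mathcal C^2$. There is a finite function $G\ge1$ with $\|g_\theta\|\le G$ and $\|\nabla_\theta g_\theta\|\le G^2$ on $U$, and $\int G^2\sup_{\theta\in U}q(\cdot;\theta)\,d\mu<\infty$.

(A3) The Fisher information $I_{\rm F}=\operatorname{Cov}(s)$ is positive definite. Equivalently, $\mathbb E[gg^\top]\succ0$.

### 2.1 BREGMAN CONTRASTIVE ESTIMATION

Define
$$u_\alpha=\log\frac{\nu'p_{\rm n}}{p_\alpha},\qquad u=u_{\alpha_\star},\qquad t=e^u=\frac{\nu'p_{\rm n}}{p_{\rm d}} .$$
At log-odds $v$, the posterior probabilities of data and noise are $f_0=1/(1+e^v)$ and $f_1=1-f_0$. For $\varphi\in\mathcal C^2(0,1)$ with $\varphi''>0$, set
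$$\begin{aligned}\ell_{\rm d}(v)&=-\varphi(f_0)-\varphi(f_1)-\{\varphi'(f_0)-\varphi'(f_1)\}f_1,\\ \ell_{\rm n}(v)&=-\varphi(f_0)-\varphi(f_1)+\{\varphi'(f_0)-\varphi'(f_1)\}f_0 .\end{aligned}$$
BCE [Fujii et al., 2026] minimizes the empirical version of
$$\mathcal L(\alpha)=\mathbb E[\ell_{\rm d}(u_\alpha)]+\nu'\mathbb E_{\rm n}[\ell_{\rm n}(u_\alpha)].$$
Differentiation gives
$$\ell_{\rm d}'=k,\qquad \ell_{\rm n}'=-e^{-v}k,\qquad\text{where } k=wf_1,\quad w=\{\varphi''(f_0)+\varphi''(f_1)\}f_0f_1. \tag{1}$$
The four examples of Fujii et al. are NCE, power NCE, $\rho$-NCE and $\tau$-NCE. Each has a bounded weight $w$.

### 2.2 EXISTING OPTIMAL NOISE DISTRIBUTIONS

Let $\bar s=s-\mathbb Es$ be the score of the normalized model. Theorems 3–5 of Fujii et al. [2026] make $p_{\rm n}/p_{\rm d}$ proportional to one of
$$\|I_{\rm F}^{-1}\bar s\|,\qquad \sqrt{\|I_{\rm F}^{-1}\bar s\|^2+C},\qquad \max\{\|\bar s\|^\gamma,\ C\|I_{\rm F}^{-1}\bar s\|\},\qquad \sqrt{\|I_{\rm F}^{-1}\bar s\|^2+C\|\bar s\|^\gamma/p_{\rm d}} . \tag{2}$$
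The first is due to Chehab et al. [2022], and the last two arise from robustness constraints. All four come from a first-order expansion in $p_{\rm d}/p_{\rm n}-1$. We make no such expansion. As in the definition of BCE, we estimate $c$ freely, and we measure the error in $\theta$.

## 3 ASYMPTOTIC ANALYSIS: VARIANCE AND MAXIMUM BIAS

Fix a noise budget $\nu\in(0,\infty)$. A *design* is a triple $D=(\varphi,p_{\rm n},\nu')$ with $0<\nu'\le\nu$ for which $J=\mathbb E[k(u)gg^\top]$ is finite. By (A3), $J\succ0$. The influence function for $\theta$, the gross-error sensitivity and the total asymptotic variance are
$$\psi_D=k(u)\,\Pi J^{-1}g,\qquad \Gamma(D)=\sup_x\|\psi_D(x)\|,\qquad V(D)=\mathbb E\big[\|\psi_D\|^2(1+1/t)\big]. \tag{3}$$
Here $V(D)$ is the trace of the $\theta$-block of the covariance in Theorem 1 of Fujii et al. [2026]. Note that $\mathbb E[\psi_Dg^\top]=\Pi$, and in particular $\mathbb E\psi_D=0$.

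We call $D$ *regular* if $\varphi\in\mathcal C^3[0,1]$, $\varphi''>0$ on $[0,1]$ and $\mathbb E_{\rm n}G^2<\infty$. Its *maximum bias* is
$$B_D(\varepsilon)=\sup\|\theta-\theta_\star\| .$$
The supremum runs over all probability measures $H$ and all global minimizers $(\theta,c)$ of the risk in which $P_{\rm d}$ is replaced by $(1-\varepsilon)P_{\rm d}+\varepsilon H$.

### 3.1 A UNIFORM EXPANSION

The influence function describes an outlier that stays fixed as $\varepsilon\to0$. To control outliers that move, we call a set $S\subset\Omega$ *separated* if
$$|u(x)|\ge\kappa G(x)-C\qquad(x\in S) \tag{4}$$
for some $\kappa>0$ and $C$. Every singleton is separated. A regular design is *stable* if $\Omega$ is separated.

**Proposition 1** (Uniform expansion)**.** *Let $D$ be regular, let $S$ be separated, and let $\varepsilon_n\to0$. Replace the empirical data distribution $\mathbb P_n$ by $(1-\varepsilon_n)\mathbb P_n+\varepsilon_nH_n$, where $H_n$ is a probability measure on $S$ that may depend on both samples. Then every global minimizer of the empirical risk satisfies*
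$$\widehat\theta-\theta_\star=\frac1n\sum_i\psi_D(X_i)-\frac{\nu'}{n_{\rm y}}\sum_j\frac{\psi_D(Y_j)}{t(Y_j)}+\varepsilon_n\int\psi_D\,dH_n+o_P(n^{-1/2}+\varepsilon_n). \tag{5}$$
*Moreover, $\liminf_{\varepsilon\to0}B_D(\varepsilon)/\varepsilon\ge\Gamma(D)$. If $D$ is stable, then $B_D(\varepsilon)/\varepsilon\to\Gamma(D)<\infty$.*

Appendix A contains the proof. After scaling by $\sqrt n$, the first two terms in (5) together converge to a centered normal law whose covariance has trace $V(D)$.

### 3.2 BOUNDED INFLUENCE DOES NOT GIVE LINEAR BIAS

He and Simpson [1993] distinguished the slope of the maximum bias from the gross-error sensitivity, and bias of order $\sqrt\varepsilon$ is known for regression with bounded losses [Yohai and Zamar, 1997]. For BCE in exponential families, the distinction can be located exactly.

**Theorem 1** (Criterion for linear bias)**.** *Let $q(x;\theta)=q_0(x)\exp\{\theta^\top s(x)\}$ and let $D$ be regular. Put $\bar\ell=\varphi'(1)-\varphi'(0)$ and $\Sigma=\Pi J^{-1}\Pi^\top$, with largest eigenvalue $\|\Sigma\|$.*

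*(a) $\Gamma(D)<\infty$ if and only if $\|g\|\le C(t^{-2}+t)$ on $\Omega$ for some $C$.*

*(b) $B_D(\varepsilon)=O(\varepsilon)$ if and only if $\|g\|\le C\{t^{-2}+\log(1+t)\}$ on $\Omega$ for some $C$.*

*(c) $\limsup_{\varepsilon\to0}B_D(\varepsilon)/\sqrt\varepsilon\le(2\bar\ell\|\Sigma\|)^{1/2}$. The left side is positive if the condition in (a) holds and that in (b) fails.*

The proof is in Appendix B. An outlier classified as noise has a small weight at $\alpha_\star$, but a parameter change of size $\log t/\|g\|$ reclassifies it as data. This explains why $t$ in (a) becomes $\log(1+t)$ in (b).

## 4 THE OPTIMAL LOSS AND NOISE UNDER A ROBUSTNESS CONSTRAINT

### 4.1 THE EXACT TRADE-OFF

Let
$$\mathcal I_b=\{\psi:\Omega\to\mathbb R^d\ :\ \|\psi\|\le b,\ \mathbb E[\psi g^\top]=\Pi\},\qquad b_0=\inf\{b:\mathcal I_b\ne\emptyset\}.$$
No design has $\Gamma(D)<b_0$. The constant $b_0$ is finite, because for large $K$ a suitable matrix times $g\,1\{\|g\|\le K\}$ satisfies the linear constraint.

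For $A\in\mathbb R^{d\times(d+1)}$ and $\lambda\ge0$, define the concave function
$$M(A,\lambda)=2\operatorname{Tr}(A\Pi^\top)-\nu\lambda^2-\mathbb E\big[\varrho_b(\|Ag\|-\lambda)\big],\qquad \varrho_b(y)=\max_{0\le a\le b}(2ay-a^2). \tag{6}$$

**Theorem 2** (Jointly optimal loss and noise)**.** *Let $\nu>0$ and $b_0<b<\infty$. Then $M$ attains its maximum $V_\nu(b)$ at some $(A,\lambda)$ with $\lambda>0$. Put $R=\|Ag\|$ and*
$$\psi^{\rm opt}=\frac{Ag}{R}\min\{b,(R-\lambda)_+\},\qquad p_{\rm n}^{\rm opt}=\frac{p_{\rm d}}{\nu\lambda}\min\{b,(R-\lambda)_+\}, \tag{7}$$
*with $\psi^{\rm opt}=0$ where $R=0$.*

*(a) The function $p_{\rm n}^{\rm opt}$ is a probability density, and*
$$V_\nu(b)=\min_{\psi\in\mathcal I_b}\Big\{\mathbb E\|\psi\|^2+\frac1\nu\big(\mathbb E\|\psi\|\big)^2\Big\}. \tag{8}$$
*The a.e. unique minimizer is $\psi^{\rm opt}$.*

*(b) Every design with $\Gamma(D)\le b$ satisfies*
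$$V(D)\ge V_\nu(b)+\mathbb E\|\psi_D-\psi^{\rm opt}\|^2 .$$
*Along any sequence of such designs with $V(D)\to V_\nu(b)$, we have $\nu'\to\nu$ and $p_{\rm n}\to p_{\rm n}^{\rm opt}$ in $L^1(\mu)$.*

*(c) For every $\eta>0$ there is a stable design with $\varphi\in\mathcal C^\infty[0,1]$ such that*
$$\lim_{\varepsilon\to0}B_D(\varepsilon)/\varepsilon=\Gamma(D)<b,\qquad V(D)<V_\nu(b)+\eta .$$

Appendix C gives the proof. By (b) and (c), the infimum of the variance is $V_\nu(b)$, whether robustness is measured by the influence function or, for regular designs, by the slope of the maximum bias.

The ratio $p_{\rm n}^{\rm opt}/p_{\rm d}$ vanishes where $R\le\lambda$, grows linearly up to $R=\lambda+b$, and is constant afterwards. The optimal robust noise therefore never has heavier tails than the data. In contrast, each ratio in (2) is unbounded when the score is.

The main difficulty is part (c). On $\{R\ge\lambda+b\}$, the optimal posterior probability is constant, while the optimal weight $(\lambda+b)/R$ varies. Yet a BCE weight is a function of the posterior probability alone. We resolve this by placing a narrow dip in $\varphi''$ and perturbing the noise slightly, so that the position of each point within the dip sets its weight. The explicit formulas are (16) and (17).

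Theorem 2 has two immediate consequences. First, if $V_\infty(b)=\inf_{\mathcal I_b}\mathbb E\|\psi\|^2$ is Hampel's bound for the normalized model, then (8) and Jensen's inequality give
$$V_\infty(b)\le V_\nu(b)\le(1+1/\nu)V_\infty(b).$$
Second, take $\varepsilon_n=r/\sqrt n$ in (5). The worst limiting mean-squared error of a stable design over deterministic $H_n$ is $V(D)+r^2\Gamma(D)^2$. Its infimum over stable designs is $\inf_{b>b_0}\{V_\nu(b)+r^2b^2\}$.

### 4.2 A LOWER BOUND FOR ADAPTIVE PROCEDURES

A *contrastive procedure* receives the data and a random seed, and draws $n_{\rm y}\le\nu n$ noise points sequentially. At step $j$ it chooses a function $a_j\ge0$ with $0<\int a_j\,d\mu<\infty$, depending measurably on everything seen so far. It then receives $Y_j$ from the law proportional to $a_j\,d\mu$. Its output $\widehat\theta_n$ is any measurable function of these observations.

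A lower bound must exclude exact integration against $\mu$, since otherwise no noise would be needed. Following Kong et al. [2003], we do this by letting $\mu$ vary while the rules of the procedure stay fixed. We call the procedure *locally regular with sensitivity $b$* if $W_n=\sqrt n(\widehat\theta_n-\theta_\star)$ converges in law to some $W$ at the model, and its weak limit points under perturbations satisfy the following conditions.

(B1) If the true parameter is $\theta_\star+v/\sqrt n$, they have mean $v$.

(B2) If $\mu$ is replaced by $(1+h/\sqrt n)\mu$ in both the model and the sampler, with $h$ bounded, they have mean $0$.

(B3) If the data law is $(1-r/\sqrt n)P_{\rm d}+(r/\sqrt n)P_{\rm d}(\cdot\mid S)$, with $r\ge0$ and $P_{\rm d}(S)>0$, their means have norm at most $br$.

**Theorem 3** (Optimality beyond BCE)**.** *Let $b_0<b<\infty$. Every locally regular contrastive procedure with sensitivity $b$ satisfies $E\|W\|^2\ge V_\nu(b)$. BCE with a regular design and $\Gamma(D)\le b$ is such a procedure, with $E\|W\|^2=V(D)$. Hence the bound is sharp.*

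The proof, in Appendix D, does not assume asymptotic linearity or normality of the procedure. Condition (B2) excludes methods that exploit known integrals or the differential structure of $\mu$, such as maximum likelihood and score matching.

### 4.3 SELECTING THE DESIGN FROM DATA

Like the distributions in (2), our designs depend on $\theta_\star$. A pilot sample removes this dependence.

**Corollary 1** (Unknown parameter)**.** *Let $\Theta_0$ be compact, and suppose that (A1–3) and $b>b_0$ hold with each of its points as the true parameter. For every $\eta>0$ there are finitely many designs and a selection rule, using $o(n)$ data and noise points, with the following property. For every $\theta_\star\in\Theta_0$ and every sequence of data laws $(1-\varepsilon_n)P_{\rm d}+\varepsilon_nH_n$ with $\varepsilon_n\to0$, the selected design satisfies Theorem 2(c) at $\theta_\star$ with probability tending to one.*

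The proof is in Appendix E. Conditionally on the pilot sample, Proposition 1 then applies to BCE on the remaining observations.

## 5 GAUSSIAN MEAN ESTIMATION

Let $q(x;\theta)=\exp(\theta^\top x-\|x\|^2/2)$ and $\theta_\star=0$. We remove the origin from $\Omega$ so that the densities in (2) are positive.

For $d=1$, the inequality $1=\mathbb E[\psi X]\le b\,\mathbb E|X|$ shows that $b_0=\sqrt{\pi/2}$, attained by $\psi=b_0\operatorname{sign}(x)$. By symmetry and concavity we can take $A=(a,0)$. Then
$$p_{\rm n}^{\rm opt}(x)\propto e^{-x^2/2}\min\{x_2-x_1,(|x|-x_1)_+\},$$
where $x_1=\lambda/a$ and $x_2=(\lambda+b)/a$. With $\Phi$ the standard normal distribution function, these thresholds satisfy
$$b=\frac{x_2-x_1}{2\{\Phi(x_2)-\Phi(x_1)\}},\qquad \nu=\frac2{x_1}\int_{x_1}^{x_2}\{1-\Phi(y)\}\,dy .$$

For comparison, let $V_{\nu,\varphi}(b)$ be the infimum of $V(D)$ subject to $\Gamma(D)\le b$ when $\varphi$ is fixed, with $\inf\emptyset=\infty$.

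**Proposition 2** (Comparison with existing designs)**.** *Consider the Gaussian mean model with any $\nu>0$.*

*(a) Let $d=1$. For every $\varphi$ and every finite $b>b_0$, $V_{\nu,\varphi}(b)>V_\nu(b)$. If $w$ is bounded, then*
$$\lim_{b\downarrow b_0}V_{\nu,\varphi}(b)=\infty,\qquad\text{whereas}\qquad V_\nu(b)\le\frac\pi2\Big(1+\frac1\nu\Big)\ \text{ for all } b>b_0 .$$

*(b) Let $d\ge1$, and let $D$ be a regular design using one of the first three noise distributions in (2), with $\gamma\ge1$. Then $\Gamma(D)<\infty$, but*
$$B_D(\varepsilon)\sim(2\bar\ell\|\Sigma\|\varepsilon)^{1/2}\qquad(\varepsilon\to0).$$

Appendix F contains the proof. Part (a) covers all four losses of Fujii et al. [2026] with arbitrary noise. It also shows that no single BCE design attains $V_\nu(b)$ in this model, so the tolerance $\eta$ in Theorem 2(c) is necessary. The fourth distribution in (2) satisfies (4) and therefore gives linear bias with a regular loss. By Theorem 2(b), however, no sequence of losses brings it to the optimal variance.

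## 6 CONCLUSION

We determined the exact trade-off between variance and gross-error sensitivity in BCE at every finite noise budget, and showed that it also bounds locally regular procedures with adaptive noise. The limiting optimal noise is the data density times a thresholded and clipped factor. Already for the Gaussian mean, approaching the optimum requires tuning the loss together with the noise. Our results are asymptotic, hold in fixed dimension, and concern global minimizers of a nonconvex risk. We have not quantified the sample size or the computation needed as $\eta\to0$.

## A PROOF OF PROPOSITION 1

For a regular design, $\ell_{\rm d}$, $\ell_{\rm n}$ and their first two derivatives are bounded. By (1),
$$k(v)+|k'(v)|\le Ce^{-|v|},\qquad k(v)\asymp\min(e^{2v},e^{-v}). \tag{9}$$

**The clean risk.** The function $v\mapsto\ell_{\rm d}(v)+e^{u}\ell_{\rm n}(v)$ has derivative $k(v)(1-e^{u-v})$, so its only minimizer is $v=u$. By (A1), $\alpha_\star$ is the unique minimizer of the continuous function $\mathcal L$.

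Near $\alpha_\star$, the second derivatives of both integrands are dominated by $CG^2$, so $\mathcal L$ is $\mathcal C^2$ there. In the Hessian at $\alpha_\star$, the terms containing $\nabla g_\theta$ cancel because $\ell_{\rm d}'(u)+e^u\ell_{\rm n}'(u)=0$. Since $\ell_{\rm d}''(u)+e^u\ell_{\rm n}''(u)=k(u)$, the Hessian equals $J$. Writing $\Delta=\alpha-\alpha_\star$ and using compactness, we obtain
$$\mathcal L(\alpha)-\mathcal L(\alpha_\star)=\tfrac12\Delta^\top J\Delta+o(\|\Delta\|^2),\qquad \mathcal L(\alpha)-\mathcal L(\alpha_\star)\ge\|\Delta\|^2/C\ \text{ for all }\alpha. \tag{10}$$

**Consistency.** The uniform law of large numbers holds for continuously and compactly parametrized functions with an integrable envelope [van der Vaart, 1998, Example 19.8]. It applies to the clean empirical risk $\widehat{\mathcal L}$, and to its Hessian on a closed ball around $\alpha_\star$. Contamination changes $\widehat{\mathcal L}$ by at most $C\varepsilon_n$. Hence $\widehat\alpha\to\alpha_\star$ in probability, whatever $H_n$ is.

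**Expansion.** Put $m_\alpha=k(u_\alpha)g_\theta$ and $m=m_{\alpha_\star}$. Near $\alpha_\star$ we have $|u_\alpha-u|\le G\|\Delta\|$, so (4) gives $|u_\alpha|\ge\kappa G/2-C$ on $S$. By (9),
$$\sup_{x\in S}\big(\|m_\alpha(x)\|+\|\nabla_\alpha m_\alpha(x)\|\big)\le C\sup_{y\ge1}y^2e^{-\kappa y/2}<\infty. \tag{11}$$
With probability tending to one, $\widehat\alpha$ is an interior point and
$$0=\nabla\widehat{\mathcal L}(\widehat\alpha)-\varepsilon_n\int m_{\widehat\alpha}\,d(H_n-\mathbb P_n).$$
Apply (11) to the $H_n$ term and the uniform law to the other terms. This gives
$$\{J+o_P(1)\}(\widehat\alpha-\alpha_\star)=-\nabla\widehat{\mathcal L}(\alpha_\star)+\varepsilon_n\Big\{\int m\,dH_n-\mathbb Em+o_P(1)\Big\}.$$
The term
$$-\nabla\widehat{\mathcal L}(\alpha_\star)=\frac1n\sum_im(X_i)-\frac{\nu'}{n_{\rm y}}\sum_j\frac{m(Y_j)}{t(Y_j)}$$
has mean zero and is $O_P(n^{-1/2})$. Solving for $\widehat\alpha-\alpha_\star$, multiplying by $\Pi$ and using $\mathbb E\psi_D=0$ proves (5).

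The same argument with $\mathcal L$ in place of $\widehat{\mathcal L}$ shows that population minimizers satisfy $\theta-\theta_\star=\varepsilon\int\psi_D\,dH+o(\varepsilon)$, uniformly over $H$ on $S$. Taking $S$ to be a singleton proves the lower bound on $B_D$. Taking $S=\Omega$ proves the last assertion, and (11) shows that $\Gamma(D)$ is finite. ∎

## B PROOF OF THEOREM 1

**(a)** The vector $\Pi J^{-1}g$ equals $\Sigma s$ plus a constant, and $\Sigma\succ0$. Therefore
$$\|g\|\le C(1+\|\Pi J^{-1}g\|). \tag{12}$$
Since $k$ is bounded, $\Gamma(D)<\infty$ if and only if $k(u)\|g\|$ is bounded. Now apply (9).

**The upper bound in (c).** Subtract a constant so that $\ell_{\rm d}$ increases from $0$ to $\bar\ell$. In an exponential family, $u_\alpha=u-\Delta^\top g$. Comparing a contaminated minimizer with $\alpha_\star$, and using that $\ell_{\rm d}$ is Lipschitz and $\mathbb E\|g\|<\infty$, we get
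$$\mathcal L(\alpha)-\mathcal L(\alpha_\star)\le\varepsilon\int\{\ell_{\rm d}(u)-\ell_{\rm d}(u-\Delta^\top g)\}\,dH+C\varepsilon\|\Delta\|. \tag{13}$$
The integral is at most $\bar\ell$. By (10), $\Delta=O(\sqrt\varepsilon)$ and $\Delta^\top J\Delta\le2\bar\ell\varepsilon+o(\varepsilon)$, uniformly in $H$. The bound follows from $\|\Pi\Delta\|^2\le\|\Sigma\|\,\Delta^\top J\Delta$.

**Sufficiency in (b).** We claim that, for all $y\ge0$,
$$\ell_{\rm d}(u)-\ell_{\rm d}(u-y)\le\frac{Cy}{t^{-2}+\log(1+t)} .$$
If $u\le0$, then $k\le Ct^2$ on $(-\infty,u]$ and the denominator is at most $2t^{-2}$. If $u>0$, the denominator is at most $2+u$. In that case the left side is at most $Cye^{-u/2}$ when $y<u/2$, and at most $y\min(\sup k,2\bar\ell/u)$ when $y\ge u/2$. This proves the claim.

Under the condition in (b), the integrand in (13) is therefore at most $C\|\Delta\|$. Then (10) gives $\|\Delta\|\le C\varepsilon$.

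**Necessity in (b) and positivity in (c).** Suppose that the condition in (b) fails. If $\Gamma(D)=\infty$, Proposition 1 gives $B_D(\varepsilon)/\varepsilon\to\infty$. Otherwise the condition in (a) holds. The right sides of the two conditions are comparable for bounded $t$. Hence there are points $x_j$ such that, with $u_j=u(x_j)$ and $g_j=g(x_j)$,
$$u_j\to\infty,\qquad u_j/\|g_j\|\to0,\qquad g_j/\|g_j\|\to\Pi^\top v$$
for some unit vector $v$. We show that every such sequence satisfies
$$\liminf_j\frac{B_D(\varepsilon_j)}{\sqrt{\varepsilon_j}}\ge a\qquad\text{whenever }0<a<(2\bar\ell\,v^\top\Sigma v)^{1/2}\ \text{ and }\ \sqrt{\varepsilon_j}=\frac{u_j}{a\|g_j\|}. \tag{14}$$

Take $H=\delta_{x_j}$ and write $\Delta=\sqrt{\varepsilon_j}\,\zeta$. Up to an additive constant, the contaminated risk divided by $\varepsilon_j$ is
$$K_j(\zeta)=\tfrac12\zeta^\top J\zeta+\ell_{\rm d}\Big(u_j\Big\{1-\frac{\zeta^\top g_j}{a\|g_j\|}\Big\}\Big)+o(1),$$
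uniformly on bounded sets. Its minimizers $\zeta_j$ are bounded, by the upper bound already proved.

Choose $a'\in(a,(2\bar\ell\,v^\top\Sigma v)^{1/2})$ and put $\zeta'=a'J^{-1}\Pi^\top v/(v^\top\Sigma v)$. Since $v^\top\Pi\zeta'=a'>a$, we have
$$K_j(\zeta')\to\frac{a'^2}{2v^\top\Sigma v}<\bar\ell .$$
If $v^\top\Pi\zeta_j\le a''<a$ along a subsequence, then $K_j(\zeta_j)\ge\bar\ell-o(1)$ along it, contradicting minimality. This proves (14) and the theorem. ∎

## C PROOF OF THEOREM 2

### C.1 THE DUAL PROBLEM

The function $\varrho_b$ is convex, nondecreasing and $\mathcal C^1$, with $\varrho_b'(y)=2\min(b,y_+)$ and $\varrho_b(y)\ge2by-b^2$. Choose $b'<b$ and $\psi_0\in\mathcal I_{b'}$. Then $\operatorname{Tr}(A\Pi^\top)=\mathbb E[\psi_0^\top Ag]\le b'\,\mathbb E\|Ag\|$, and hence
$$M(A,\lambda)\le-2(b-b')\,\mathbb E\|Ag\|+2b\lambda+b^2-\nu\lambda^2 .$$
By (A3), $A\mapsto\mathbb E\|Ag\|$ is a norm. Thus $M$ attains its maximum at some $(A,\lambda)$. Define $\psi^{\rm opt}$ by (7).

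For $\lambda\ge0$, the map $z\mapsto\varrho_b(\|z\|-\lambda)$ is $\mathcal C^1$, including at $z=0$, and has bounded gradient. Differentiating under the expectation gives
$$\nabla_AM=2\Pi-2\mathbb E[\psi^{\rm opt}g^\top],\qquad \partial_\lambda M=2\mathbb E\|\psi^{\rm opt}\|-2\nu\lambda .$$
The first derivative vanishes, so $\psi^{\rm opt}\in\mathcal I_b$ and $\mathbb E\|\psi^{\rm opt}\|>0$. The second then rules out $\lambda=0$ and yields $\mathbb E\|\psi^{\rm opt}\|=\nu\lambda$. In particular, $p_{\rm n}^{\rm opt}$ is a density.

Let $F(\psi)$ denote the objective in (8). We have
$$\varrho_b(R-\lambda)=2\|\psi^{\rm opt}\|(R-\lambda)-\|\psi^{\rm opt}\|^2,\qquad \operatorname{Tr}(A\Pi^\top)=\mathbb E[\|\psi^{\rm opt}\|R].$$
Substitution in (6) shows that $V_\nu(b)=\mathbb E\|\psi^{\rm opt}\|^2+\nu\lambda^2=F(\psi^{\rm opt})$.

Next, decompose $z=Ag$ as
$$z=\psi^{\rm opt}+h+\xi,\qquad h=\frac zR\min(R,\lambda),\qquad \xi=\frac zR(R-\lambda-b)_+, \tag{15}$$
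with all terms zero where $R=0$. Pointwise, $\|h\|\le\lambda$, $h^\top\psi^{\rm opt}=\lambda\|\psi^{\rm opt}\|$ and $\xi^\top\psi^{\rm opt}=b\|\xi\|$. For $\psi\in\mathcal I_b$ it follows that
$$0=\mathbb E[z^\top(\psi-\psi^{\rm opt})]\le\mathbb E[(\psi^{\rm opt})^\top(\psi-\psi^{\rm opt})]+\lambda\,\mathbb E[\|\psi\|-\|\psi^{\rm opt}\|].$$
By convexity of the square and $\mathbb E\|\psi^{\rm opt}\|=\nu\lambda$, the difference $F(\psi)-F(\psi^{\rm opt})$ is at least $\mathbb E\|\psi-\psi^{\rm opt}\|^2$ plus twice the right side above. Hence
$$F(\psi)\ge V_\nu(b)+\mathbb E\|\psi-\psi^{\rm opt}\|^2,$$
which proves (a). By (8), $V_\nu$ is convex and finite on $(b_0,\infty)$, and therefore continuous there.

### C.2 THE LOWER BOUND AND THE LIMITING NOISE

If $\Gamma(D)\le b$, then $\psi_D\in\mathcal I_b$. Put $\pi_D=\|\psi_D\|p_{\rm d}/\mathbb E\|\psi_D\|$ and $\chi^2=\int(\pi_D-p_{\rm n})^2/p_{\rm n}\,d\mu$. Equation (3) becomes
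$$V(D)=F(\psi_D)+(\mathbb E\|\psi_D\|)^2\Big(\frac{1+\chi^2}{\nu'}-\frac1\nu\Big).$$
The last term is nonnegative, which proves the inequality in (b).

Along a minimizing sequence, $\psi_D\to\psi^{\rm opt}$ in $L^2(P_{\rm d})$. Thus $\mathbb E\|\psi_D\|\to\nu\lambda>0$ and $\pi_D\to p_{\rm n}^{\rm opt}$ in $L^1(\mu)$. The identity then forces $\nu'\to\nu$ and $\chi^2\to0$. Since $\|\pi_D-p_{\rm n}\|_{L^1}^2\le\chi^2$, part (b) follows.

### C.3 CONSTRUCTION OF THE DESIGNS

Put
$$T=\frac b\lambda,\qquad t_*=\frac{\|\psi^{\rm opt}\|}\lambda,\qquad w_*=\min\Big(1,\frac{\lambda+b}R\Big),\qquad k_*=\frac{w_*t_*}{1+t_*},$$
with $w_*=1$ where $R=0$. Then $\mathbb Et_*=\nu$, and inspection of the three ranges of $R$ gives $\psi^{\rm opt}=k_*Ag$.

The matrix $J_*=\mathbb E[k_*gg^\top]$ therefore satisfies $AJ_*=\Pi$. If $J_*v=0$, then $\Pi v=0$, so $0=v^\top J_*v=v_{d+1}^2\,\mathbb Ek_*$ and $v=0$. Hence $J_*\succ0$ and $A=\Pi J_*^{-1}$. The argument for (12) gives $\|g\|\le C(1+R)$, so $k_*\|g\|\le C(1+b)$.

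**The loss.** Fix a $\mathcal C^\infty$ function $\beta:\mathbb R\to[0,1]$ that equals $1$ outside $(2,4)$ and decreases strictly from $1$ to $0$ on $[2,3]$. For small $\delta>0$, let
$$n_\delta(v)=\delta+(1-\delta)\beta(v/\delta),\qquad N_\delta(v)=n_\delta(\log T-v)\,n_\delta(\log T+v),$$
and define $\varphi_\delta$ by
$$\varphi_\delta''(y)=\frac{N_\delta\big(\log\frac y{1-y}\big)}{2\{y(1-y)+\delta\}} . \tag{16}$$
The function $N_\delta$ is positive, even, and equal to $1$ outside a compact set. Hence $\varphi_\delta''$ extends to a positive $\mathcal C^\infty$ function on $[0,1]$. Its weight is
$$w_\delta(v)=N_\delta(v)\frac{f_0f_1}{f_0f_1+\delta}\le1 .$$

**The noise.** Let $\Omega_\delta=\{R>\lambda,\ G\le\delta^{-1/2}\}$. Since $R\le\|A\|G$, we have $w_*\ge\delta$ on $\Omega_\delta$ for small $\delta$. On this set there is a unique $v_\delta(x)\in[2\delta,3\delta]$ with $n_\delta(v_\delta(x))=w_*(x)$. Define
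$$t_\delta=\begin{cases}e^{-\delta}t_*&\text{on }\Omega_\delta\cap\{R<\lambda+b\},\\ Te^{-v_\delta}&\text{on }\Omega_\delta\cap\{R\ge\lambda+b\},\\ \nu(1-e^{-\delta})e^{-G}&\text{off }\Omega_\delta,\end{cases}\qquad \nu'=\mathbb Et_\delta,\qquad p_{\rm n}=\frac{t_\delta p_{\rm d}}{\nu'}. \tag{17}$$
Then $\nu'\le e^{-\delta}\nu+\nu(1-e^{-\delta})=\nu$. Call this design $D_\delta$, and write $u_\delta=\log t_\delta$. The design is regular because $t_\delta$ is positive and bounded. It is stable because $G$ is bounded on $\Omega_\delta$ and $|u_\delta|\ge G-C$ elsewhere.

**Pointwise behavior.** Let $k_\delta=w_\delta(u_\delta)\,t_\delta/(1+t_\delta)$. There are three cases.

1. On $\Omega_\delta\cap\{R\ge\lambda+b\}$, we have $N_\delta(u_\delta)=w_*\,n_\delta(2\log T-v_\delta)$. The last argument is negative if $T\le1$, and exceeds $4\delta$ for small $\delta$ if $T>1$. Hence, for small $\delta$, $N_\delta(u_\delta)=w_*$ on this whole set.

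2. Fix $x$ with $\lambda<R<\lambda+b$. For small $\delta$, the two arguments of $n_\delta$ in $N_\delta(u_\delta)$ are $\log(T/t_*)+\delta$ and $\log(Tt_*)-\delta$. Both eventually lie outside $(2\delta,4\delta)$, including when $Tt_*=1$. Hence $N_\delta(u_\delta)=1=w_*$ eventually.

3. Off $\Omega_\delta$, we have $k_\delta\le t_\delta\le\nu\delta e^{-G}$.

Consequently $t_\delta\to t_*$ and $k_\delta\to k_*$ pointwise, and $w_\delta(u_\delta)\to w_*$ wherever $t_*>0$. On $\Omega_\delta$ we also have $k_\delta\le k_*$, because $t_\delta\le t_*$ and $N_\delta(u_\delta)\le w_*$ there.

**Sensitivity and variance.** Since $k_\delta\le1$, dominated convergence gives $J_\delta=\mathbb E[k_\delta gg^\top]\to J_*$. Thus $A_\delta=\Pi J_\delta^{-1}\to A$. On $\Omega_\delta$,
$$\|\psi_{D_\delta}\|\le k_*\|A_\delta g\|\le b+C(1+b)\|A_\delta-A\| .$$
Off $\Omega_\delta$, $\|\psi_{D_\delta}\|\le\nu\delta\|A_\delta\|$. Hence $\limsup_{\delta\to0}\Gamma(D_\delta)\le b$. Dominated convergence with envelope $CG^2$ also gives
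$$V(D_\delta)=\mathbb E\Big[w_\delta(u_\delta)^2\frac{t_\delta}{1+t_\delta}\|A_\delta g\|^2\Big]\to\mathbb E\Big[w_*^2\frac{t_*}{1+t_*}R^2\Big]=\mathbb E\|\psi^{\rm opt}\|^2+\lambda\,\mathbb E\|\psi^{\rm opt}\|=V_\nu(b).$$

Finally, choose $b'\in(b_0,b)$ with $V_\nu(b')<V_\nu(b)+\eta$, which is possible by continuity. Apply the construction at level $b'$ with $\delta$ small. Together with Proposition 1, this proves (c). ∎

## D PROOF OF THEOREM 3

We may assume $E\|W\|^2<\infty$. Let $Q_j$ be the conditional law of $Y_j$ given the past, in the unperturbed experiment. For square-integrable $f$ and bounded $h$, put
$$Z_n(f)=\frac1{\sqrt n}\sum_i\{f(X_i)-\mathbb Ef\},\qquad Z_n'(h)=\frac1{\sqrt n}\sum_j\{h(Y_j)-Q_jh\}.$$
From now on $z$, $h$ and $\xi$ are the functions in (15). Let $\bar\xi=\sum_lv_l1_{S_l}$ be a simple function, where the $S_l$ are finitely many disjoint sets of positive probability.

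**Likelihood ratios.** For $\eta>0$, consider the following perturbations, where $e_i$ is the $i$th coordinate vector.

- Use (B1) with $v=\eta e_i$, and put $U_n=Z_n(s_i)$.
- Use (B2) with the function $\eta h_i$, and put $U_n=Z_n(h_i)+Z_n'(h_i)$.
- Use (B3) with $S=S_l$ and $r=\eta P_{\rm d}(S_l)$, and put $U_n=Z_n(1_{S_l})$.

In each case, the log likelihood ratio of the whole experiment is
$$\eta U_n-\tfrac12\eta^2I_n+o_P(1), \tag{18}$$
where the random variables $I_n$ are uniformly bounded and do not depend on $\eta$. To verify this, we treat the cases in turn.

In the first case, the conditional law of the noise is unchanged. By (A2), the square root of the normalized density is $\mathcal C^1$ in $\theta$ and the Fisher information is continuous. These conditions imply local asymptotic normality [van der Vaart, 1998, Lemma 7.6 and Theorem 7.2], which is (18) with $I_n=\operatorname{Var}(s_i)$.

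In the second case, each observation $x$ contributes the factor
$$\frac{1+\eta h_i(x)/\sqrt n}{1+\eta Qh_i/\sqrt n},$$
with $Q=P_{\rm d}$ or $Q=Q_j$. In the third, each data point contributes $1+\eta\{1_{S_l}(x)-P_{\rm d}(S_l)\}/\sqrt n$. Taylor expansion gives (18) in both cases.

All three sequences are contiguous to the unperturbed one. For the first, this follows from local asymptotic normality. For the others, each factor has conditional mean one and conditional variance $O(1/n)$, so the likelihood ratios are bounded in $L^2$.

**Passing to the limit.** By tightness, there is a subsequence along which $W_n$ and the finitely many variables $Z_n(\cdot)$, $Z_n'(\cdot)$ and $I_n$ converge jointly. We drop the index $n$ for their limits. Le Cam's third lemma [van der Vaart, 1998, Theorem 6.6] says that, under a contiguous perturbation, the limit law of $W_n$ is obtained by weighting with the limiting likelihood ratio. Its mean is therefore $E[WL_\eta]$, where $L_\eta=\exp(\eta U-\eta^2I/2)$.

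The variables $Z(\cdot)$ are Gaussian, and the $Z'(h_i)$ are sub-Gaussian by the Azuma–Hoeffding inequality. Thus $U$ has all exponential moments, and $(L_\eta-1)/\eta\to U$ in $L^2$ as $\eta\downarrow0$. Also $EW=0$, by (B1) with $v=0$. Conditions (B1–3) now give
$$E[WZ(s)^\top]=I_d,\qquad E[W^\top\{Z(h)+Z'(h)\}]=0,\qquad \|E[WZ(1_{S_l})]\|\le bP_{\rm d}(S_l). \tag{19}$$

**The bound.** Put $N=Z(z-h-\bar\xi)-Z'(h)$, where $Z$ is extended by linearity and vanishes on constants. The noise terms are martingale differences, orthogonal to the data terms, and $\|h\|\le\lambda$. By Fatou's lemma,
$$E\|N\|^2\le\mathbb E\|z-h-\bar\xi\|^2+\nu\lambda^2 .$$
Since $Z(z)=N+\{Z(h)+Z'(h)\}+Z(\bar\xi)$, (19) and the Cauchy–Schwarz inequality yield
$$\operatorname{Tr}(A\Pi^\top)=E[W^\top Z(z)]\le(E\|W\|^2)^{1/2}\big(\mathbb E\|z-h-\bar\xi\|^2+\nu\lambda^2\big)^{1/2}+b\,\mathbb E\|\bar\xi\| .$$
The outer terms do not depend on the subsequence, so we may let $\bar\xi\to\xi$ in $L^2(P_{\rm d})$. The right side tends to $(E\|W\|^2)^{1/2}V_\nu(b)^{1/2}+b\,\mathbb E\|\xi\|$. By (15), the left side equals
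$$\mathbb E[z^\top\psi^{\rm opt}]=V_\nu(b)+b\,\mathbb E\|\xi\| .$$
Hence $E\|W\|^2\ge V_\nu(b)$.

**BCE belongs to the class.** Take $a_j=p_{\rm n}$. By (5) with $\varepsilon_n=0$, $W_n$ is jointly asymptotically normal with the log likelihood ratio of any perturbation in (B1–3), and $E\|W\|^2=V(D)$. By Le Cam's third lemma, the perturbed limit has mean equal to their limiting covariance. For (B1), for (B2) with a bounded scalar function $f$, and for (B3), these covariances are respectively
$$\mathbb E[\psi_Ds^\top]v=v,\qquad \mathbb E[\psi_Df]-\nu'\mathbb E_{\rm n}[\psi_Df/t]=0,\qquad r\,\mathbb E[\psi_D\mid S].$$
The last has norm at most $r\Gamma(D)$. Sharpness follows from Theorem 2(c). ∎

## E PROOF OF COROLLARY 1

Fix $\theta_0\in\Theta_0$. At $\theta_0$, take an envelope $G$, a design $D$ from Theorem 2(c), and a maximizer $(A,\lambda)$ of (6). Keep these fixed, and let the true parameter $\theta$ vary near $\theta_0$. By (A2), the partition function is continuous, and so is the corresponding true value of $\alpha$.

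By (A2) and dominated convergence, the quantities $J$, $V(D)=\mathbb E[w^2f_1\|\Pi J^{-1}g\|^2]$ and $M(A,\lambda)$ are continuous in $\theta$. By (11), so is $\Gamma(D)$, and (4) persists with $\kappa/2$. Moreover, $V_\nu(b)\ge M(A,\lambda)$ at every nearby point of $\Theta_0$, with equality at $\theta_0$. Hence $D$ satisfies Theorem 2(c) at every point of $\Theta_0$ in some ball around $\theta_0$.

Cover $\Theta_0$ by finitely many of the concentric balls with half these radii. Compute a pilot BCE estimate with any fixed regular design from $\lfloor\sqrt n\rfloor$ data points and a proportional number of noise points. The consistency argument of Appendix A uses only (A1) and bounded losses, so the pilot is consistent under vanishing contamination.

Select the first design whose ball, shrunk to three quarters of its radius, contains the pilot estimate. If there is none, select an arbitrary one. With probability tending to one such a ball exists, and the corresponding full ball contains $\theta_\star$. ∎

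## F PROOF OF PROPOSITION 2

**(a)** For a sequence of designs with the same $\varphi$, write $\psi_j(x)=k(\log t_j(x))(a_jx-c_j)$. Here $a_j>0$, because $\Sigma\succ0$.

Suppose first that $V_{\nu,\varphi}(b)=V_\nu(b)$. By Theorem 2(b), some minimizing sequence satisfies $\psi_j\to\psi^{\rm opt}$ and $t_j\to t_*$ a.e. Then $a_jx-c_j$ tends to $b/k(\log T)$ for a.e. $x>x_2$, and to its negative for a.e. $x<-x_2$. This is impossible for affine functions, which proves the strict inequality.

Now let $w$, and hence $k$, be bounded. Suppose that $\Gamma(D_j)\to b_0$ while $V(D_j)$ stays bounded. We have
$$\mathbb E\big[|X|\{\Gamma(D_j)-\psi_j\operatorname{sign}(X)\}\big]=\Gamma(D_j)/b_0-1\to0,$$
and the integrand is nonnegative. Along a subsequence, therefore, $\psi_j\to b_0\operatorname{sign}(x)$ a.e.

Take points of convergence $x<0<y$. For large $j$,
$$x<\frac{c_j}{a_j}<y,\qquad a_j(y-x)\ge\frac{2b_0-o(1)}{\sup k} .$$
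Since $x$ and $y$ can be arbitrarily close to $0$, we get $c_j/a_j\to0$ and $a_j\to\infty$. Hence $k(\log t_j)\to0$ a.e. Because $k$ is positive and continuous, $t_j+1/t_j\to\infty$ a.e. Fatou's lemma then gives $\mathbb E[t_j+\psi_j^2/t_j]\to\infty$. This contradicts $\mathbb E[t_j+\psi_j^2/t_j]\le\nu+V(D_j)$.

The bound on $V_\nu(b)$ follows by inserting $b_0\operatorname{sign}(x)$ into (8).

**(b)** For these noise distributions, $t$ is continuous and $t\asymp\|x\|^{\gamma'}$ at infinity for some $\gamma'\ge1$. Theorem 1(a) gives $\Gamma(D)<\infty$.

Let $v$ be a leading unit eigenvector of $\Sigma$, and let $0<a<(2\bar\ell\|\Sigma\|)^{1/2}$. Along the ray through $v$, the function $u/\|g\|$ is continuous, is eventually positive, and tends to zero. For any sequence $\varepsilon_j\to0$, we can therefore choose points on this ray that tend to infinity and satisfy $u/\|g\|=a\sqrt{\varepsilon_j}$ for large $j$. By (14), $\liminf_{\varepsilon\to0}B_D(\varepsilon)/\sqrt\varepsilon\ge a$. Letting $a\uparrow(2\bar\ell\|\Sigma\|)^{1/2}$ and using Theorem 1(c) gives the claim. ∎
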